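# A Sharp Moment Threshold for the Frozen-Kernel Limit of the Meta-Principled Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** At fixed depth, every hyperparameter scaling strategy with $s<1$ in Yaida's one-parameter family is expected to give the same frozen-kernel limit. In this note, we determine how many moments of the initial hidden weights this requires. We first prove that $4/(2-s)$ moments suffice. For any fixed depth, smooth activation function with bounded derivatives, and nondegenerate finite dataset, gradient flow on the squared loss then freezes the hidden representations and follows the neural tangent kernel flow for all time. We then show that the exponent cannot be lowered for any $0<s<1$. With symmetric power-law tails of any index between $2$ and $4/(2-s)$, a three-layer softplus network trained on one example converges to a single ReLU neuron, a prediction rule that no fixed kernel reproduces. Finally, we find the same threshold for finite gradient-descent steps at depth three, with a linear network as the counterexample.

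## I. Introduction

A hyperparameter scaling strategy assigns to each layer a learning rate and an initialization variance. It leaves the rest of the initialization distribution unspecified, on the expectation that a wide network forgets it. We would like to know how far that expectation can be trusted.

Yaida [1] derived a family of strategies, indexed by $s\in[0,1]$, that runs from the neural-tangent scaling [2] to the maximal-update scaling [3]. It coincides with the uniform parametrizations of Ref. [3]. He found that representation learning at width $n$ and depth $L$ is governed by $\gamma=L/n^{1-s}$. He concluded that at fixed depth all strategies with $s<1$ reduce to the frozen neural tangent kernel (NTK) limit [2, 4, 5], and proposed scaling $L\sim n^{1-s}$ to escape it. The initialization is specified there by its mean and covariance, with normal and uniform distributions as examples.

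The strongest earlier universality result we know is that of Golikov and Yang [6], who extended the infinite-width limits of training to weights with *all* moments finite. At initialization, by contrast, finite variance already gives the Gaussian limit [7]. Here we show that the number of moments needed for training depends on the strategy, and equals

$$p_\star(s)=\frac{4}{2-s}.\tag{1.1}$$

This interpolates between the two moments of the central limit theorem and the four needed to bound the norm of a random matrix [8]. In particular, the strategies with $s<1$ are inequivalent even at fixed depth.

To see where (1.1) comes from, suppose that the weights have tail index $\alpha<4$. The norm of a hidden matrix $W$ is then set by its largest entry [9], and this suggests a second scale,

$$\gamma_{\rm tail}=\frac{\max_{ij}W_{ij}^2}{n^{1-s}}\sim\frac{n^{4/\alpha-1}}{n^{1-s}},\tag{1.2}$$

which diverges exactly when $\alpha<p_\star(s)$. Two things need proof: that the diverging norms of successive layers do not multiply, and that one entry can take control against all the others.

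In §II we set up the model. In §III we prove that $p_\star(s)$ moments give the frozen-kernel limit of gradient flow at any fixed depth, for smooth activation functions with bounded derivatives and nondegenerate data (Theorem 1). For $s=0$ this asks only for finite variance. In §IV we solve a three-layer softplus network trained on one example, for every tail index $2<\alpha<p_\star(s)$ (Theorem 2). It obeys every scaling rule of Ref. [1] and has $\gamma\to0$ when $s<1$, yet its representation changes without bound and its limit is not a kernel machine. In §V we collect the resulting limits. Appendix A treats finite learning rates at depth three.

## II. Review and Setup

Consider a bias-free multilayer perceptron with fixed depth $L\ge2$, hidden width $n$, and scalar output. Setting $r=n^{s/2}$ and $\epsilon=r/\sqrt n$, we write it as

$$z^{(1)}=(W^{(1)}+r\theta^{(1)})x,\qquad z^{(\ell+1)}=(W^{(\ell+1)}+\epsilon\theta^{(\ell+1)})\,\sigma(z^{(\ell)}),\qquad f=z^{(L)}/r.\tag{2.1}$$

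The $W^{(\ell)}$ are the initial weights, and all their entries are independent. The entries of $W^{(1)}$ and of $v_0=\sqrt n\,W^{(L)\top}$ are standard Gaussian. The entries of the hidden $n\times n$ matrices are copies of $w/\sqrt n$, where $w$ has a fixed law with mean zero and variance one. Training on a fixed finite dataset $(x_a,y_a)$ is by gradient flow,

$$\dot\theta=-\nabla\mathcal L,\qquad\theta(0)=0,\qquad\mathcal L=\tfrac12\sum_a\Delta_a^2,\qquad\Delta_a=f(x_a)-y_a.\tag{2.2}$$

This is strategy $s$ of Ref. [1] in continuous time, with $C_W=\lambda_W=1$ and with $1/\sqrt{n_0}$ absorbed into $x\in\mathbb R^{n_0}$. Indeed, the hidden learning rate is $\epsilon^2=n^{s-1}$, and the readout has variance $n^{-1-s}$ and learning rate $1/n$.

We write $\|\cdot\|$ for Euclidean and operator norms, with $\theta$ and gradients treated as vectors. We write $\circ$ for the entrywise product and $\mathbb B$ for the Euclidean unit ball, and set $|u|_n=\|u\|/\sqrt n$ and $\langle u,u'\rangle=u\cdot u'/n$. A subscript $0$ means $\theta=0$. Limits are as $n\to\infty$, and "w.h.p." means with probability tending to one.

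The forward and backward signals are $h^{(\ell)}=\sigma(z^{(\ell)})$ and

$$g^{(L-1)}=\sigma'(z^{(L-1)})\circ v,\qquad g^{(\ell)}=\sigma'(z^{(\ell)})\circ(W^{(\ell+1)}+\epsilon\theta^{(\ell+1)})^\top g^{(\ell+1)},$$

where $v=v_0+r\theta^{(L)\top}$. The first, hidden, and last blocks of $\nabla f$ are

$$g^{(1)}x^\top/\sqrt n,\qquad g^{(\ell)}h^{(\ell-1)\top}/n,\qquad h^{(L-1)\top}/\sqrt n.\tag{2.3}$$

Let $\Phi^{(\ell)}(x,x')$ and $\Theta(x,x')$ be the usual limits, for Gaussian $w$, of $\langle h_0^{(\ell)}(x),h_0^{(\ell)}(x')\rangle$ and $\nabla f_0(x)\cdot\nabla f_0(x')$. The *kernel flow* starts from the network's initial outputs and obeys

$$\dot f^{\rm ker}(x)=-\sum_a\Theta(x,x_a)\,[f^{\rm ker}(x_a)-y_a].$$

We use four published tools. Below, $\chi$ denotes independent uniform signs and $\Gamma$ independent standard Gaussians.

**(T1) Symmetrization and contraction** [10, Lemma 6.3 and Theorem 4.12]. The expected norm of a sum of independent centered terms is at most twice its value with signs $\chi_j$ inserted. For $\Lambda$-Lipschitz $\phi_j$ with $\phi_j(0)=0$,
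$$\mathbb E\sup_{d\in X}\Big|\sum_j\chi_j\phi_j(d_j)\Big|\le2\Lambda\,\mathbb E\sup_{d\in X}\Big|\sum_j\chi_jd_j\Big|.$$

**(T2) Matrix norms** [11, §3.4]. An $n\times n$ matrix with independent centered entries, of variance at most $1/n$ and modulus at most $b$, has norm at most $C_0(1+b\sqrt{\log n})$ w.h.p., with $C_0$ universal.

**(T3) Chaos processes** [12, Theorem 1.4]. For a set of matrices $\mathcal V=-\mathcal V$,
$$\mathbb E\sup_{V\in\mathcal V}\|V\chi\|\le C\Big[\sup_{V\in\mathcal V}\|V\|_F+\gamma_2(\mathcal V,\|\cdot\|)\Big].$$
Here $\gamma_2$ is Talagrand's functional. For a Euclidean set $Y$ it is at most $C\,\mathbb E\sup_{y\in Y}\Gamma\cdot y$ [13].

**(T4) Universality for bounded weights** [6]. If $w$ is bounded and $\sigma$ is smooth with polynomially bounded derivatives, then $\langle h_0^{(\ell)}(x),h_0^{(\ell)}(x')\rangle$ and $\langle g_0^{(\ell)}(x),g_0^{(\ell)}(x')\rangle$ have the same limits as for Gaussian $w$.

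Lastly, realize $w$ as a function of a standard Gaussian. For each $\delta>0$ there is a bounded Lipschitz function $\widetilde w$ of that Gaussian with mean zero, variance one, and $\mathbb E(w-\widetilde w)^2\le\delta^2$. We call the resulting matrix $\widetilde W$ a *$\delta$-taming* of $W$. By (T2), $\|\widetilde W\|\le C_1:=2C_0$ w.h.p.

## III. Freezing the Network at the Threshold

In this section we derive the frozen-kernel limit from three assumptions.

- **(A1)** $0\le s<1$, and $\mathbb E|w|^p<\infty$ for $p=p_\star(s)$.
- **(A2)** $\sigma$ is smooth and nonconstant, and each derivative of order at least one is bounded. This includes linear, tanh, softplus, GELU, and SWISH. Let $\Lambda$ bound $|\sigma'|$ and $|\sigma''|$.
- **(A3)** The matrix $\Phi^{(1)}(x_a,x_{a'})$ is positive definite, as it is for linearly independent inputs.

A nondegenerate Gaussian vector has full support, so (A3) makes every $\Phi^{(\ell)}$ positive definite on the training set. The same then holds for $\Theta\succeq\Phi^{(L-1)}$. We fix $R$, and all estimates below are uniform over $\|\theta\|\le R$.

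### A. Peeling Off the Layers

For a random compact set $X$, define

$$\omega(X)=\sup_{\|\xi\|=1}\mathbb E\sup_{d\in X}|\xi\cdot d|,\qquad\omega_p(X)=\sup_{\|\rho\|_p=1}\mathbb E\sup_{d\in X}\|\rho\circ d\|,$$

where $\xi$ and $\rho$ are deterministic. These quantities grow by only a constant factor per layer, even when $\|W\|$ diverges. The argument adapts the layer peeling of Rademacher complexity bounds [14], with the weights themselves supplying the signs.

**Lemma 1.** *Let $\phi$ act coordinatewise by $\Lambda$-Lipschitz functions vanishing at zero. Let $\zeta$ have independent centered coordinates, let $W=W^{(\ell)}$ with $\ell\ge2$, and suppose that both are independent of $(X,\phi)$. With only finite variance of $w$,*

$$\mathbb E\sup_{d\in X}|\zeta\cdot\phi(d)|\le4\Lambda\,\omega(X)\,\mathbb E\|\zeta\|,\qquad\omega(W\phi(X))\le4\Lambda\,\omega(X).\tag{3.1}$$

*Under (A1), a hidden matrix also satisfies $\omega_p(W\phi(X))\le C\Lambda[\omega_p(X)+\omega(X)]$.*

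*Proof.* Given $(X,\phi)$, (T1) bounds the first expectation by $4\Lambda\,\mathbb E\sup_d|(\chi\circ\zeta)\cdot d|$. Conditioning instead on $\chi\circ\zeta$ gives the first inequality. The choice $\zeta=W^\top\xi$ gives the second.

For the last claim, take $\|\rho\|_p=1$ and put $A_{ij}=\rho_iW_{ij}$. Let $c_j$ be the Euclidean norm of column $j$ of $A$, and let $m_j=\max_i|A_{ij}|$. By symmetrization it suffices to bound $\mathbb E\sup_{y\in\phi(X)}\|(\chi\circ A)y\|$. The linear map $\chi\mapsto(\chi\circ A)y$ has Frobenius norm $\|c\circ y\|$ and operator norm at most $\|m\circ y\|$. Hence (T3), followed by (3.1) with $\zeta=\Gamma\circ m$, gives the bound

$$C\Lambda\,[\,\omega_p(X)\,\mathbb E\|c\|_p+\omega(X)\,\mathbb E\|m\|\,].$$

Minkowski's inequality and $\|\rho\|^2\le n^{1-2/p}$ give $\mathbb Ec_j^p\le\mathbb E|w|^p/n$. Also $\mathbb E\|m\|^2=\mathbb E\max_i\rho_i^2w_i^2\le(\mathbb E|w|^p)^{2/p}$. So both expectations are bounded. ∎

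### B. Hidden Representations

Fix an input and put $\phi^{(\ell)}(d)=\sigma(z_0^{(\ell)}+d)-\sigma(z_0^{(\ell)})$. The displacements $d^{(\ell)}=z^{(\ell)}-z_0^{(\ell)}$ obey

$$d^{(\ell+1)}=W^{(\ell+1)}\phi^{(\ell)}(d^{(\ell)})+\epsilon\theta^{(\ell+1)}h^{(\ell)}.$$

For a constant $K$, we accordingly define

$$X_1=Kr\mathbb B,\qquad X_{\ell+1}=W^{(\ell+1)}\phi^{(\ell)}(X_\ell)+Kr\mathbb B.\tag{3.2}$$

The set $X_\ell$ depends only on the first $\ell$ layers. Lemma 1 therefore gives $\omega(X_\ell)+\omega_p(X_\ell)\le Cr$.

**Lemma 2.** *For $\ell\le L-1$, the radius $\operatorname{rad}X_\ell=\sup_{d\in X_\ell}\|d\|$ is $o_P(\sqrt n)$.*

*Proof.* We induct on $\ell$, starting from $r=o(\sqrt n)$. Write $W=W^{(\ell+1)}$ and $\phi=\phi^{(\ell)}$.

If $s=0$, then $r=1$. A $\delta$-taming contributes at most $C_1\Lambda\operatorname{rad}X_\ell$ w.h.p. For the remainder, use $\|y\|\le2\,\mathbb E_\Gamma|\Gamma\cdot y|$ and apply (3.1), given $\Gamma$, to $\zeta=(W-\widetilde W)^\top\Gamma$. This yields $\mathbb E\sup_d\|(W-\widetilde W)\phi(d)\|\le C\delta\sqrt n$, and $\delta$ is arbitrary.

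If $s>0$, then $p>2$. Split $W=B+S$, where $S$ keeps the entries exceeding $1/\log n$ in modulus. We have $\|\mathbb EB\|\le Cn^{1-p/2}\log^{p-1}n\to0$, so $\|B\|\le C$ w.h.p. by (T2).

An entry of $S$ is nonzero with probability at most $Cn^{-p/2}\log^pn$. By a union bound there is a constant $k$ such that w.h.p. every row and column of $S$ has at most $k$ nonzero entries. With $\rho_j$ the norm of column $j$ of $S$, this implies

$$\|Sy\|\le\sqrt k\,\|\rho\circ y\|,\qquad\|\rho\|_p^p\le C\sum_{ij}|S_{ij}|^p=o_P(n^{2-p/2}),\tag{3.3}$$

where the last step uses dominated convergence. Since $\rho$ is independent of $X_\ell$, the bound on $\omega_p$ gives

$$\sup_{d\in X_\ell}\|S\phi(d)\|=O_P(r\|\rho\|_p)=o_P(n^{s/2+2/p-1/2}).$$

For $p=p_\star(s)$, the exponent is exactly $1/2$. ∎

A forward induction gives $\mathbb E|h_0^{(\ell)}|_n^2\le C$. Take $K\ge R\|x\|$ so large that $R|h_0^{(\ell)}|_n\le K/2$ in all layers, with probability as close to one as we like. On this event, Lemma 2 and induction place every $d^{(\ell)}$ in $X_\ell$ w.h.p. Therefore

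$$\sup_{\|\theta\|\le R}|z^{(\ell)}-z_0^{(\ell)}|_n=o_P(1),\qquad\ell\le L-1.\tag{3.4}$$

### C. Network Output

Frozen representations do not by themselves linearize the output, since $f=\langle v,h^{(L-1)}\rangle/\epsilon$ magnifies their changes. Put $D^{(\ell)}=\operatorname{diag}\sigma'(z_0^{(\ell)})$ and $\psi^{(\ell)}(d)=\phi^{(\ell)}(d)-D^{(\ell)}d$. The coordinates of $\psi^{(\ell)}$ satisfy $|\psi_j'(t)|\le2\Lambda\min(1,|t|)$.

**Lemma 3.** *For $\ell\le L-1$, we have $\omega\big(W^{(\ell+1)}\psi^{(\ell)}(X_\ell)\big)=o(r)$.*

*Proof.* Fix $\delta$. For each hidden matrix put $B=\widetilde W\,\mathbf 1\{\|\widetilde W\|\le C_1\}$ and $S=W-B$, so that $\omega(S\mathbb B)\le\delta+o(1)$. Starting from $X_1'=\{0\}$ and $K_1=K$, define

$$X'_{\ell+1}=W^{(\ell+1)}\phi^{(\ell)}(X'_\ell)+\Lambda K_\ell r\,S^{(\ell+1)}\mathbb B,\qquad K_{\ell+1}=C_1\Lambda K_\ell+K.$$

By induction, $X_\ell\subset X'_\ell+K_\ell r\mathbb B$ and $\omega(X'_\ell)\le C(\delta+o(1))r$. Neither $C$ nor $K_\ell$ depends on $\delta$.

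Decompose $d\in X_\ell$ accordingly as $d'+e$, and let $\zeta=W^{(\ell+1)\top}\xi$ for a unit vector $\xi$. By (3.1), the expected supremum of $|\zeta\cdot\psi(d')|$ is at most $C(\delta+o(1))r$. With $m_j=\min(1,|d_j|+|e_j|)$, the rest obeys

$$|\zeta\cdot(\psi(d)-\psi(d'))|\le Cr\|\zeta\circ m\|\le Cr\Big[\|(W-\widetilde W)^\top\xi\|+\|\widetilde W^\top\xi\|_4\|m\|_4\Big].$$

The first term in brackets has mean at most $\delta$, and $\mathbb E\|\widetilde W^\top\xi\|_4\le C_\delta n^{-1/4}$. Moreover $\|m\|_4^4\le n\beta^2$, where $\beta=\min\{1,(\operatorname{rad}X_\ell+K_\ell r)/\sqrt n\}$ is independent of $W^{(\ell+1)}$ and tends to zero in probability. The total is at most $C(\delta+o(1))r$ uniformly in $\xi$. Now let $\delta\to0$. ∎

Let $e^{(\ell)}$ be $d^{(\ell)}$ minus its linearization in $\theta$. Then $e^{(1)}=0$ and

$$e^{(\ell+1)}=W^{(\ell+1)}D^{(\ell)}e^{(\ell)}+W^{(\ell+1)}\psi^{(\ell)}(d^{(\ell)})+\epsilon\theta^{(\ell+1)}\phi^{(\ell)}(d^{(\ell)}).$$

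By (3.4), the last term has norm at most $\delta_nr$ w.h.p. for some deterministic $\delta_n\to0$. So, on the event used for (3.4), $e^{(\ell)}$ lies in the set defined by

$$Y_1=\{0\},\qquad Y_{\ell+1}=W^{(\ell+1)}D^{(\ell)}Y_\ell+W^{(\ell+1)}\psi^{(\ell)}(X_\ell)+\delta_nr\mathbb B.$$

Lemmas 1 and 3 give $\omega(Y_\ell)=o(r)$. Taking $\ell=L$, we obtain

$$\sup_{\|\theta\|\le R}|f-f_0-\theta\cdot\nabla f_0|=o_P(1).\tag{3.5}$$

### D. Backward Signals

A nearly linear function can still have an irregular gradient. We will control the gradient only against fixed directions, which suffices for a gradient flow. This is in the spirit of Ref. [15].

Call a vector *tame* if it is built from $v_0$ and the columns of $W^{(1)}$ by a fixed finite sequence of operations of two kinds. One applies a Lipschitz function coordinatewise to earlier vectors. The other multiplies by any taming of a hidden matrix, or by its transpose.

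Call $u$ *regular* if for every $\delta>0$ there is a bounded tame $\widetilde u$ with $\limsup_n\mathbb P(|u-\widetilde u|_n>\delta)\le\delta$. Here "bounded" means that all coordinates are bounded by a constant independent of $n$.

**Lemma 4.** *Under (A2), and with only finite variance of $w$:*

1. *Each hidden matrix satisfies $|Wu|_n\le C_1|u|_n+o_P(1)\|u\|_\infty$ simultaneously for all $u$, and maps bounded regular vectors to regular vectors.*
2. *The vectors $z_0^{(\ell)}$ and $g_0^{(\ell)}$ are regular.*
3. *The initial feature kernels and NTK converge in probability to $\Phi^{(\ell)}$ and $\Theta$.*

*Proof.* We first show that a tame vector $u$ is regular. Let $\Omega$ be the event that its tamed matrices have norm at most $C_1$ and its starting vectors have $|\cdot|_n\le2$. Induction over the operations shows that on $\Omega$ we have $|u|_n\le C$, and that $u$ is a $C$-Lipschitz function of the underlying Gaussians.

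Extend each coordinate to a globally $C$-Lipschitz function. Exchangeability of the neurons gives $\mathbb E[u_i^2;\Omega]\le C^2$, so the median of the extension is bounded. Gaussian concentration then bounds $\mathbb E[u_i^4;\Omega]$, and clipping $u$ proves regularity. It follows that regular vectors are closed under Lipschitz maps, under multiplication by tamed matrices and their transposes, and under entrywise products with bounded regular vectors.

For item 1, let $S=W-\widetilde W$ have columns $S_j$. We use the $\ell^\infty\to\ell^2$ norm, as Ref. [16] does for heavy-tailed matrices. Centering the summands and applying (T1),

$$\mathbb E\sup_{\|u\|_\infty\le1}\|Su\|=\mathbb E\sup_{\|\xi\|\le1}\sum_j|S_j\cdot\xi|\le\delta\sqrt n+4\,\mathbb E\Big\|\sum_j\chi_jS_j\Big\|\le5\delta\sqrt n.\tag{3.6}$$

Both claims follow because $\delta$ is arbitrary.

For items 2 and 3, tame every hidden matrix and mark the resulting initial signals with tildes. These signals are regular by the closure properties. Each matrix is independent of its input, so $\mathbb E|z_0^{(\ell)}-\widetilde z^{(\ell)}|_n^2\le C\delta^2$.

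Next write $g_0^{(\ell)}=J^\top v_0$ with $J=D^{(L-1)}W^{(L-1)}\cdots W^{(\ell+1)}D^{(\ell)}$. Then

$$\mathbb E|g_0^{(\ell)}-\widetilde g^{(\ell)}|_n^2=\mathbb E\|J-\widetilde J\|_F^2/n=\mathbb E|(J-\widetilde J)\chi|_n^2.$$

We estimate this along the forward recursion $y^{(\ell)}=\chi$, $y^{(k+1)}=W^{(k+1)}D^{(k)}y^{(k)}$. Each tamed layer multiplies the fourth moment of a coordinate by at most $\Lambda^4(3+C_\delta/n)$. So $\limsup_n\mathbb E(\widetilde y_i^{(k)})^4$ is bounded independently of $\delta$. Cauchy–Schwarz then gives $\limsup_n\mathbb E|(D^{(k)}-\widetilde D^{(k)})\widetilde y^{(k)}|_n^2\le C\delta$.

Using again that each matrix is independent of its input, we get $\limsup_n\mathbb E|g_0^{(\ell)}-\widetilde g^{(\ell)}|_n^2\le C\delta$. This proves item 2 and, with (T4) and (2.3), item 3. ∎

Put $G=1+\sum_{k=2}^{L-1}|g^{(k)}|_n$, which depends on $\theta$. We claim that every bounded tame $u$ satisfies

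$$\langle g^{(\ell)}-g_0^{(\ell)},u\rangle=o_P(1)\,G,\qquad1\le\ell\le L-1.\tag{3.7}$$

For $\ell=L-1$ this follows from (3.4) and Cauchy–Schwarz. For smaller $\ell$,

$$\langle g^{(\ell)},u\rangle=\big\langle g^{(\ell+1)},(W^{(\ell+1)}+\epsilon\theta^{(\ell+1)})(\sigma'(z^{(\ell)})\circ u)\big\rangle.$$

By (3.4) and Lemma 4, the vector in the second slot is within $o_P(1)$, in $|\cdot|_n$, of the regular vector $W^{(\ell+1)}D^{(\ell)}u$. Replacing the latter by a bounded tame vector within distance $\delta$ costs $O_P(\delta)G$. Downward induction, followed by $\delta\to0$, proves (3.7).

### E. Training Dynamics

We have not bounded $G$, and we do not need to, because the speed of the flow controls it. By (3.4) and Lemma 4, all hidden-feature Gram matrices on the training set have eigenvalues at least $\lambda>0$ w.h.p. throughout the ball. The constant $\lambda$ does not depend on $R$. Applying this to blocks $2,\dots,L$ of (2.3),

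$$\|\nabla\mathcal L\|^2\ge\lambda\sum_a\Delta_a^2\Big(1+\sum_{k=2}^{L-1}|g^{(k)}(x_a)|_n^2\Big).\tag{3.8}$$

In particular, $\sum_a|\Delta_a|G(x_a)\le C\|\nabla\mathcal L\|$.

Fix any input $x'$. In $\nabla f_0(x')$, replace each backward signal by a bounded tame approximation within distance $\delta$, and call the result $Q$. By (3.4) and (3.7),

$$Q\cdot\sum_a\Delta_a[\nabla f(x_a)-\nabla f_0(x_a)]=o_P(1)\|\nabla\mathcal L\|.$$

The sum has norm $O_P(1)\|\nabla\mathcal L\|$ by (3.8), so undoing the replacement costs $O_P(\delta)\|\nabla\mathcal L\|$. Hence

$$\nabla f_0(x')\cdot\nabla\mathcal L=\sum_a\Theta(x',x_a)\Delta_a+o_P(1)\|\nabla\mathcal L\|.\tag{3.9}$$

While the flow stays in the ball, (3.8) gives $\frac d{dt}\|\Delta\|\le-\sqrt\lambda\,\|\dot\theta\|$. Its length is therefore at most $\|\Delta(0)\|/\sqrt\lambda=O_P(1)$. For large $R$ it never leaves the ball, with probability as close to one as we like.

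Integrating (3.9) and using (3.5), we find, uniformly in $t\ge0$,

$$f(x';t)=f_0(x')-\sum_a\Theta(x',x_a)I_a(t)+o_P(1),\qquad I(t)=\int_0^t\Delta\,dt'.$$

The kernel flow obeys the same identity without the error. On the training set this gives $\frac d{dt}(I-I^{\rm ker})=-\Theta(I-I^{\rm ker})+o_P(1)$. Since $\Theta$ is positive definite, $I-I^{\rm ker}=o_P(1)$ uniformly in time. We have proved the following.

> **Theorem 1.** Consider (2.1)–(2.2) at any fixed depth, under (A2) and (A3). If $0\le s<1$ and $\mathbb E|w|^{4/(2-s)}<\infty$, then for every input $x'$ and every hidden layer $\ell$,
> $$\sup_{t\ge0}|f(x';t)-f^{\rm ker}(x';t)|\to0,\qquad\sup_{t\ge0}|z^{(\ell)}(x';t)-z_0^{(\ell)}(x')|_n\to0$$
> in probability.

## IV. Thawing the Network Below the Threshold

In this section we take $L=3$, $0<s\le1$, and the softplus $\sigma(z)=\log(1+e^z)$. There is one training example, with $\|x\|=1$ and $y>0$. The law of $w$ is symmetric, with unit variance and

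$$\mathbb P(|w|>t)\sim c_wt^{-\alpha},\qquad c_w>0,\qquad2<\alpha<p_\star(s).\tag{4.1}$$

A rescaled Student distribution with $\alpha$ degrees of freedom qualifies. We use the bounds $0<\sigma',\sigma''\le1$, $z_+\le\sigma(z)\le z_++1$, $\sigma'\le\sigma$, and $1-\sigma'(z)\le e^{-z}$.

We write $X\prec Y$ if $X\le(\log n)^CY$ for some constant $C$. We write $X\ll Y$ if $X\le n^{-c}Y$ for some constant $c>0$. Both are meant for large $n$.

### A. Changing the Clock

Put $u=z^{(1)}(x)$, $z=z^{(2)}(x)$, $W=W^{(2)}$, and $A=r\theta^{(2)}$. Then $\epsilon nf=F:=v\cdot\sigma(z)$. Since $f_0=O_P(1/r)$, w.h.p. the residual $y-f$ starts in $(0,2y)$. It then stays positive and is nonincreasing.

In the time variable $\tau=\epsilon\int_0^t(y-f)\,dt'$, which ranges over some interval $[0,\tau_\infty)$, training is gradient ascent on $F$:

$$\begin{gathered}u'=\sigma'(u)\circ q,\qquad v'=\sigma(z),\qquad A'=g\,\sigma(u)^\top/\sqrt n,\\ z=(W+A/\sqrt n)\sigma(u),\qquad g=\sigma'(z)\circ v,\qquad q=(W+A/\sqrt n)^\top g.\end{gathered}\tag{4.2}$$

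Define

$$M=n^{2/\alpha-1/2},\qquad\tau_*=\frac{\log^2n}M,\qquad\varrho=\sqrt{2y\epsilon n\tau_*}.$$

The squared speed of (4.2) integrates to $F-F_0\le2y\epsilon n$. So, by Cauchy–Schwarz, training moves $(u,v,A)$ a Euclidean distance at most $\varrho$ before time $\tau_*$. The assumption $\alpha<p_\star(s)$ says that $\epsilon M\gg1$, and we have

$$1\ll\varrho\ll\sqrt n\ll M\varrho,\qquad M\varrho^2\prec\epsilon n.\tag{4.3}$$

Choose $b=M^\beta$ with $\beta<1/2$, and put $N=(M/b)^\alpha$. At $\beta=1/2$ we would have $N=M^{\alpha/2}=n^{1-\alpha/4}$. As $2<\alpha<4$, we can take $\beta$ close enough to $1/2$ that

$$b^2\ll M,\qquad\sqrt N\ll M,\qquad N^2\ll n.\tag{4.4}$$

Split $W=B+S$, where $S$ keeps the entries exceeding $b$ in modulus. Call an entry *giant* if its modulus exceeds $M/\log^3n$. By (T2), Markov's inequality, and union bounds, the following hold w.h.p.

- $\|B\|\prec b$, and $\|u_0\|_\infty,\|v_0\|_\infty\prec1$.
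- $S$ has $\prec N$ nonzero entries, no two in the same row or column. Also $\|S\|_F\prec b\sqrt N\le\sqrt n$.
- There are $\prec1$ giant entries, and the columns of $B$ through their positions have norm $\prec1$.

Let $w_\star=W_{ij}$ be the largest entry of $W$. The points $W_{kl}/M$ converge to a Poisson process on $\mathbb R\setminus\{0\}$ with intensity proportional to $|t|^{-\alpha-1}$ [17]. Thus, by choosing a small constant $\kappa>0$, we can make the following as likely as we wish:

$$w_\star\ge\kappa M,\qquad\max_{kl}|W_{kl}|\le\frac M\kappa,\qquad\max_{(k,l)\ne(i,j)}W_{kl}\le(1-\kappa)w_\star,\qquad|u_{0,j}|,|v_{0,i}|\le\frac1\kappa.\tag{4.5}$$

We work on these events, and constants may depend on $\kappa$.

### B. The Bulk

Let bars denote the solution of (4.2) with $W$ replaced by $B$ and the same initial data. We control it by a leave-one-out argument of the kind used in Ref. [18].

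**Lemma 5.** *W.h.p. the barred solution exists on $[0,\tau_*]$ and satisfies $\|\bar z\|_\infty,\|\bar q\|_\infty\prec b^2$ there. Moreover $\|\bar u-u_0\|_\infty$, $\|\bar v-v_0\|_\infty$, and all row and column norms of $\bar A$ are at most $1$.*

*Proof.* Let $Q=b\sqrt M$, so that $b^2\ll Q\ll M$. Stop at $\tau_*$, or earlier if $\|\bar z\|_\infty$ or $\|\bar q\|_\infty$ is at least $Q$. Up to the stopping time, the last sentence of the lemma follows by integrating (4.2).

For each $k$, let a superscript $k$ denote the barred system with neuron $k$ deleted from both layers. It is independent of row $k$ and column $k$ of $B$. Let $d$ be the Euclidean distance between $(u^k,v^k,A^k)$ and the corresponding coordinates of the barred solution.

The deleted neurons contribute vectors of norm $\prec b$ to $\bar z$ and $\bar q$. So, while $d\le1$, we get successively on the common coordinates

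$$\|z^k-\bar z\|\prec b,\qquad\|g^k-\bar g\|\prec b,\qquad\|q^k-\bar q\|\prec b^2,\qquad d'\prec b^2+Q.$$

Thus $d\prec Q\tau_*\ll1$ up to the stopping time. Consequently,

$$\Big|\bar z_k-\sum_{l\ne k}B_{kl}\sigma(u^k_l)\Big|\prec b,\qquad\Big|\bar q_k-\sum_{l\ne k}B_{lk}g^k_l\Big|\prec b^2.$$

Apply Hoeffding's inequality to the signs in row and column $k$. W.h.p., for every $k$ and every time in $n^{-10}\mathbb Z\cap[0,\tau_*]$ at which the deleted solution exists, each sum has modulus at most $\|B\|\log n$ times the sup norm of $\sigma(u^k)$ or $g^k$. Up to the stopping time this is $\prec b$.

Up to that time we also have $\|\bar z'\|,\|\bar q'\|\le n^3$, so the bounds extend between grid points. They stay far below $Q$, and hence the stopping time is $\tau_*$. ∎

### C. The Giant Entries

We now follow the true solution on the window $\tau<\tau_\infty$, $\tau\le(\log n)/w_\star$, which lies inside $[0,\tau_*]$.

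Attach to each giant entry $(k,l)$ the quantity $Y_{kl}=1+|u_l|+|v_k|$. Let $G(\tau)$ be the maximum of these over all giant entries and all times up to $\tau$. Let $d$ be the Euclidean norm of $(u-\bar u,v-\bar v,A-\bar A)$ with these coordinates $u_l,v_k$ omitted. The full distance between the two solutions is then $\prec d+G$.

Define $\zeta$ and $\xi$ by $z=\bar z+S\sigma(u)+\zeta$ and $q=\bar q+S^\top g+\xi$. Explicitly,

$$\begin{aligned}\zeta&=(B+A/\sqrt n)(\sigma(u)-\sigma(\bar u))+(A-\bar A)\sigma(\bar u)/\sqrt n,\\ \xi&=(B+A/\sqrt n)^\top(g-\bar g)+(A-\bar A)^\top\bar g/\sqrt n.\end{aligned}$$

We have $|\sigma'(z_k)-\sigma'(\bar z_k)|\le1$ on the $\prec N$ rows occupied by $S$, and this difference is at most $|\zeta_k|$ on the other rows. Therefore

$$\|\zeta\|\prec b(d+G),\qquad\|g-\bar g\|\prec\sqrt N+b(d+G),\qquad\|\xi\|\prec b\sqrt N+b^2(d+G).\tag{4.6}$$

For a giant column $l$, the bound on that column of $B$ gives the better estimate $|\xi_l|\prec\sqrt N+b(d+G)$.

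The non-giant part of $S$ has operator norm at most $M/\log^3n$, and it touches none of the omitted coordinates. Its contribution to $S\sigma(u)$ and $S^\top g$ is at most $Md/\log^3n$ plus a term $\prec\|S\|_F$. Subtracting the two copies of (4.2) and using Lemma 5 and (4.6), we get

$$d'\le\frac{CM}{\log^3n}\,d+(\log n)^C(b\sqrt N+b^2G).$$

Since $G$ is nondecreasing, Grönwall's inequality yields

$$d\prec(b\sqrt N+b^2G)/M.\tag{4.7}$$

Substituting this back and using (4.4), we find a constant $c>0$ such that every giant entry satisfies

$$1+|z_k-W_{kl}\sigma(u_l)|+|q_l-W_{kl}g_k|\le(\log n)^C(b^2+\sqrt N+bG)\le n^{-2c}w_\star G.\tag{4.8}$$

In words, each giant entry and its two neurons evolve almost in isolation.

Now use the time $T=w_\star\tau\le\log n$, with dots for its derivatives. Put $\lambda=W_{kl}/w_\star\in[-\kappa^{-2},1]$. Equation (4.8) gives

$$|\dot u_l|\le|\lambda||v_k|+n^{-2c}G,\qquad|\dot v_k|\le\lambda_+(1+|u_l|)+n^{-2c}G.$$

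As long as $G\le n^ce^T$, these integrate to

$$Y_{kl}\prec e^{\lambda_+T}+n^{-c}e^T.\tag{4.9}$$

For $\lambda>0$ this is Grönwall's inequality. For $\lambda<0$, integrate first for $v_k$ and then for $u_l$. Since (4.9) implies $G\prec e^T$, the proviso never fails.

It remains to show that the top pair $(U,V)=(u_j,v_i)$ grows at the full rate. By (4.8),

$$\dot U=\sigma'(U)[\sigma'(z_i)V+e_1],\qquad\dot V=\sigma(z_i)/w_\star,\qquad z_i=w_\star[\sigma(U)+e_2],$$

with $|e_1|,|e_2|\le n^{-c}e^T$. On bounded time intervals, and uniformly over the initial data allowed by (4.5), the solution approaches that of

$$\dot U=V\sigma'(U),\qquad\dot V=\sigma(U).$$

Every solution of this limiting system has $U,V\to+\infty$. Indeed, while $V\le0$, we have $\frac d{dT}\log\sigma(U)\ge V_0\dot V$. Hence $\dot V\ge\sigma(U_0)e^{-V_0^2}$, and $V$ becomes positive. From then on both coordinates increase at rates bounded below.

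By compactness of the initial data, there is a constant $T_0$ such that the true pair has $m:=\min(U,V)\ge3$ at $T_0$, if the window extends that far. Afterwards, while $m>2|e_2|$, we have $z_i\ge m$ and

$$\dot m\ge(1-2e^{-m})m-n^{-c}e^T\ge m-1-n^{-c}e^T.$$

This integrates to $m-1\ge(2e^{-T_0}-n^{-c}\log n)e^T\ge e^{T-T_0}$, which preserves the proviso.

But $V\le\varrho+1/\kappa$. So $e^T\le C\varrho\ll n$ throughout the window, and the window never reaches $T=\log n$. It therefore covers all of training:

$$\tau_\infty\le(\log n)/w_\star,\qquad e^T\le C\varrho.\tag{4.10}$$

### D. The Trained Predictor

Combining (4.3), (4.5), (4.7), (4.9), and (4.10), we get $d\ll\varrho$, and $Y_{kl}\ll\varrho$ for every giant entry except $(i,j)$. So, away from coordinate $j$, the vector $u-u_0$ is the sum of a vector of sup norm at most $1$ and a vector of Euclidean norm $\ll\varrho$.

Fix a test input $x'$. Its preactivations are $u(x')=u_0(x')+(x\cdot x')(u-u_0)$ and

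$$z(x')=z_0(x')+(B+S)[\sigma(u(x'))-\sigma(u_0(x'))]+A\sigma(u(x'))/\sqrt n.$$

W.h.p., $\|u_0(x')\|_\infty\prec1$ and $\|z_0(x')\|\prec\sqrt n$. The terms containing $B$ and $A$ have norm $\prec b\varrho$. By the previous paragraph, the entries of $S$ other than $w_\star$ contribute $O(\|S\|_F)$ plus a term $\ll M\varrho$. All these contributions are $\ll M\varrho$. So, with $\mathbf e_i$ the $i$-th basis vector,

$$\big\|\sigma(z(x'))-w_\star[(x\cdot x')(U-U_0)]_+\,\mathbf e_i\big\|\ll M\varrho.\tag{4.11}$$

Split the output as $F(x')=(v-v_0)\cdot\sigma(z(x'))+v_0\cdot\sigma(z(x'))$. In the first term, the error in (4.11) contributes $\ll M\varrho^2$, which is $o(\epsilon n)$ by (4.3).

The second term starts at $O_P(\sqrt n)$. The displacement of $z(x')$ lies in the set $X_2$ of (3.2), with $Kr$ replaced by $\varrho(\log n)^C$. By (3.1), which needs only finite variance, the second term changes by $O_P(\sqrt n\,\varrho(\log n)^C)=o_P(\epsilon n)$. Thus, uniformly over training,

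$$f(x')=\frac{w_\star(V-V_0)}{\epsilon n}\,[(x\cdot x')(U-U_0)]_++o_P(1).\tag{4.12}$$

The whole output is carried by the one path through $w_\star$.

Finally, return to the original clock. The residual is nonincreasing, so (4.10) gives

$$0\le y-f(x;t)\le\frac{\tau_\infty}{\epsilon t}\le\frac{\log n}{\epsilon w_\star t}\to0$$

uniformly for $t\ge t_0>0$. Taking $x'=x$ in (4.12) shows that $U>U_0$ and that $w_\star(V-V_0)(U-U_0)/(\epsilon n)\to y$. This determines $f(x')$.

Since $0\le V-V_0\le\varrho$, it also shows that $M\varrho\prec w_\star(U-U_0)$. By (4.11) and (4.3), $z_i-z_{0,i}\gg\sqrt n$. Letting $\kappa\to0$, we have proved the following.

> **Theorem 2.** Consider (2.1)–(2.2) with $L=3$, softplus activation, $0<s\le1$, and one training example with $\|x\|=1$ and $y>0$. Let $w$ be symmetric with unit variance and tails (4.1). Then for every $t_0>0$ and every input $x'$,
> $$\sup_{t\ge t_0}\big|f(x';t)-y\,(x\cdot x')_+\big|\to0,\qquad\inf_{t\ge t_0}|z^{(2)}(x;t)-z_0^{(2)}(x)|_n\to\infty$$
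> in probability.

For $n_0\ge2$, no positive semidefinite kernel $k$ chosen independently of the data gives this prediction rule. Such a kernel would satisfy $k(x',x)=k(x,x)(x\cdot x')_+$ on the unit sphere, with $k(x,x)>0$. Symmetry and connectedness force $k(x,x)$ to be constant, so $(x\cdot x')_+$ would be positive semidefinite. But eight equally spaced points on a great circle give

$$\sum_{a,a'}(-1)^{a+a'}(x_a\cdot x_{a'})_+=8(1-\sqrt2)<0.$$

## V. Sorting the Fixed-Depth Limits

We have matched a sufficient moment condition with a counterexample. For every $0<s<1$ and $p<p_\star(s)$, there is a law satisfying (4.1) with a finite $p$-th moment. So the exponent in Theorem 1 cannot be lowered. At $s=0$, that theorem assumes only the variance that defines the strategy.

For the three-layer softplus network of §IV with Student weights and $s<1$, the fixed-depth limit of Ref. [1] splits as follows.

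- **Tail index $\alpha\ge4$.** Every such strategy gives the kernel flow, as predicted.
- **Tail index $2<\alpha<4$, with $s<2-4/\alpha$.** The norm of the hidden matrix diverges, yet the limit is still the kernel flow.
- **Tail index $2<\alpha<4$, with $s>2-4/\alpha$.** The initial NTK still converges to $\Theta$, by Lemma 4, and $\gamma$ still vanishes. Nevertheless one path fits the label in vanishing time, and the network becomes a ReLU neuron aligned with the training input.

In particular, for every $s>0$, an initialization with the prescribed means and covariances escapes the kernel limit at depth three. Depth two has no hidden matrix, and there Theorem 1 applies for every $s<1$.

Our results have limits. The example has one training point, so it does not show that heavy tails help generalization. We have not decided the borderline index $\alpha=p_\star(s)$. The threshold is sharp over the class (A2), but particular activation functions, such as bounded ones, may need fewer moments. For $L>3$, Theorem 1 controls outputs and representations under gradient flow, and makes no claim about the instantaneous NTK or finite learning rates.

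## Appendix A: Taking Finite Steps

Here we take $L=3$ and replace the flow by gradient descent, $\theta(t+1)=\theta(t)-\eta_0\nabla\mathcal L$, with $\eta_0$ fixed. The threshold is again $p_\star(s)$.

### 1. At the Threshold

Assume (A1) and (A2), and write $W=W^{(2)}$. Then $\epsilon\|W\|=o_P(1)$. For $s>0$ this follows from (3.3). For $s=0$ it follows from $\|W\|\le C_1+\|W-\widetilde W\|_F$. On the ball $\|\theta\|\le R$,

$$g^{(2)}-g_0^{(2)}=[\sigma'(z^{(2)})-\sigma'(z_0^{(2)})]\circ v_0+r\,\sigma'(z^{(2)})\circ\theta^{(3)\top}.$$

The second term has $|\cdot|_n\le\Lambda R\epsilon$, so it stays $o_P(1)$ after multiplication by $W^\top$. The first term is $o_P(1)$ by (3.4) and Hölder's inequality, and so is its image under $\widetilde W^\top$.

Given $v_0$, the argument of (3.6) bounds the expected $\ell^\infty\to\ell^2$ norm of $(W-\widetilde W)^\top\operatorname{diag}(v_0)$ by $5\delta\|v_0\|$. Hence $|W^\top(g^{(2)}-g_0^{(2)})|_n=o_P(1)$. The same bound shows that $W^\top g_0^{(2)}$ is regular. Its product with $\sigma'(z^{(1)})-\sigma'(z_0^{(1)})$ is therefore also $o_P(1)$.

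Thus $|g^{(1)}-g_0^{(1)}|_n=o_P(1)$, and (2.3) gives

$$\sup_{\|\theta\|\le R}\|\nabla f-\nabla f_0\|=o_P(1).$$

So the NTK itself is frozen. By induction on the step, any fixed number of iterates have $\|\theta(t)\|=O_P(1)$ and follow kernel gradient descent up to $o_P(1)$.

### 2. Below the Threshold

Take $\sigma(z)=z$, $0<s<1$, one example with $\|x\|=1$ and $y>0$, and weights as in (4.1). For $0<\eta_0<1/3$, the kernel limit would have bounded parameters and nonzero residuals $y(1-3\eta_0)^t$. We claim instead that there is a fixed $T$ such that, for every $R$,

$$\mathbb P\big(\|\theta(t)\|\le R\ \text{ and }\ R^{-1}\le|y-f(x;t)|\le R\ \text{ for all }t\le T\big)\to0.\tag{A1}$$

With $a_t=\epsilon\eta_0(y-f(x;t))$, the updates are

$$u_{t+1}=u_t+a_tW_t^\top v_t,\qquad v_{t+1}=v_t+a_tW_tu_t,\qquad W_{t+1}=W_t+a_tv_tu_t^\top/n.$$

Let $U_t$ and $V_t$ be the projections of $u_t$ and $v_t$ on the top right and left singular vectors of $W$, and put $Y_t=|U_t|+|V_t|$. On the event displayed above, $|a_t|\asymp\epsilon$, and w.h.p. $\|u_t\|,\|v_t\|\le2\sqrt n$. Expanding $W_t$ as $W$ plus its rank-one updates gives

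$$Y_{t+1}\ge|a_t|\,\|W\|\,Y_t-2\max_{t'\le t}Y_{t'}.$$

W.h.p., $\epsilon\|W\|\ge\epsilon\max_{kl}|W_{kl}|\ge n^{2c}$ for some $c=c(s,\alpha)>0$. So by induction $Y_{t+1}\ge n^cY_t$. Since $U_0$ and $V_0$ are standard Gaussians, $Y_0\ge1/\log n$ w.h.p. For $T=\lceil1/c\rceil$ we get $Y_T\ge n/\log n$, contradicting $Y_T\le4\sqrt n$. This proves the claim.
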